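# The Rank of a Local Optimum in the Weighted Matching and Travelling Salesman Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A perfect matching or a tour is called *k-optimal* if it cannot be improved by replacing at most $k$ of its edges. Searching for such solutions has been standard practice since the work of Lin [7]. What does $k$-optimality guarantee when nothing is assumed about the weights? It gives no bound on the ratio to the optimum, so another yardstick is needed. Avis [2] met this difficulty for greedy matching. He showed that the greedy heuristics can return the worst matching, compared a modified heuristic with the average matching, and suggested, following Akl, a second phase of 2-exchanges. We use the related yardstick of Glover and Punnen [3], and call the fraction of all solutions that are strictly better than a given one its *rank*.

The closest published result is that of Punnen, Margot and Kabadi [10]. They showed that 2-exchanges and 3-exchanges for the symmetric travelling salesman problem reach, in polynomially many steps, a tour no worse than average. Such a tour has rank at most $1-1/(n-1)$. Specially designed algorithms have better guarantees. Kühn and Osthus [5], building on Gutin and Yeo [4], obtain rank at most $1/2+o(1)$ for arbitrary weights. Kühn, Osthus and Patel [6] obtain rank at most $6n^{-1/28}$ for symmetric weights in $\{0,1\}$.

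In this paper we find how the worst rank of a $k$-optimal solution depends on $k$. The weights are arbitrary real numbers, $k$ and $r$ are fixed, and $n$ tends to infinity. For perfect matchings of $K_{2n}$ and $k\ge2$, the worst rank is $\Theta(n^{2-k})$. More generally, for perfect matchings of the complete $r$-uniform hypergraph on $rn$ vertices and $k\ge r\ge 2$, it is
$$\Theta\left(n^{-\lfloor (k-r)/(r-1)^2\rfloor}\right).$$
Thus it tends to zero exactly when $k\ge r^2-r+1$. For the asymmetric travelling salesman problem the worst rank is $n^{-k/5+O(1)}$, where the error in the exponent is bounded by an absolute constant. The upper bound also holds for the symmetric problem.

Section 2 gives the definitions and shows that steepest descent attains these ranks in polynomially many steps. Section 3 shows that the average member of a large family of solutions uses most edges with nearly their usual frequency. Sections 4 and 5 deduce that such a family cannot consist of solutions better than a local optimum, and give the extremal examples.

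## 2. The Heuristics

In the *matching problem* there are $rn$ vertices, every set of $r$ vertices is an edge, and a solution is a partition of the vertices into $n$ edges. In the *tour problem* there are $n$ vertices, every ordered pair of distinct vertices is an edge (or arc), and a solution is a directed Hamilton cycle. Each edge $e$ has a real weight $w(e)$, and the total weight is to be minimized. An *exchange* replaces some edges of a solution so as to give another solution.

Let $\rho_{r,k}(n)$ and $\tau_k(n)$ be the largest possible ranks of a $k$-optimal matching and a $k$-optimal tour. An undirected $k$-optimal tour remains $k$-optimal when it is given a direction, so its rank is also at most $\tau_k(n)$.

**Steepest Descent**

Start with any solution. Make the exchange of at most $k$ edges that lowers the weight most. Repeat while an improvement is possible.

Each step takes polynomial time. The heuristic need not be run to completion.

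**Theorem 2.1** *Let $\rho$ be $\rho_{r,k}(n)$ or $\tau_k(n)$, according to the problem. For integer weights of absolute value at most $W$, Steepest Descent reaches a solution of rank at most $\rho$ within $\lceil n\ln(2nW)\rceil$ steps. For real weights $O(nE\log E)$ steps suffice, where $E$ is the number of edges in the instance.*

**Proof:** Let there be $N$ solutions, and let $\theta$ be the weight of the $(\rho N+1)$-th lightest. Suppose the best exchange from $X$ gains $\Delta$. Lowering each edge of $X$ by $\Delta$ makes $X$ $k$-optimal. Hence at most $\rho N$ solutions have original weight below $w(X)-n\Delta$, and $\Delta\ge (w(X)-\theta)/n$. So a positive gap $w(X)-\theta$ is multiplied by at most $1-1/n$ at each step. The first bound follows.

The ordering of all solutions by weight is described by conditions $b\cdot w=0$ and $b\cdot w\ge1$ with $b\in\{0,\pm1\}^E$, after scaling. By Cramer's rule it is also produced by integer weights of absolute value at most $E!$. This gives the second bound. □

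## 3. Analysis of the Average Solution

Throughout, $\eta$ is a small positive constant and $n$ is large. The letter $C$ denotes positive constants that depend only on $r$ and $k$. Constants implied by $O(\cdot)$ may also depend on $\eta$. For tours we put $r=2$.

A *star* is the set of edges at a vertex or, for tours, the set of arcs leaving a vertex or the set of arcs entering it. Each solution has exactly one edge in each star. Thus if $p$ is the probability that a random solution contains a given edge, every star has $1/p$ edges.

For a non-empty family $A$ of solutions, let $\mu(A)$ be the fraction of all solutions that lie in $A$. Let $f_A(e)$ be the fraction of members of $A$ that contain $e$. Call $e$ *poor* if $f_A(e)<(1-\eta)p$, and let $\lambda(A)$ be $p$ times the number of poor edges. A star is *irregular* if it has more than $\eta/p$ poor edges. There are at most $r\lambda(A)/\eta$ irregular stars.

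We generate a random solution from a random ordering of the vertices, read in consecutive $r$-tuples or cyclically. Fix a constant $q$. Let $\gamma(A)$ be the largest conditional probability of $A$ given the positions of at most $q$ vertices. Then $\mu(A)\le\gamma(A)\le1$.

We use Talagrand's inequality in the form given by McDiarmid [9]. Let $Z\ge0$ be a function of a random ordering, with median $z$. Suppose that a transposition changes $Z$ by at most $b$, and that whenever $Z=s$ the positions of some at most $as$ vertices force $Z\ge s$. Then
$$P(|Z-z|\ge u)\le4\exp\left(-\frac{u^2}{16ab^2(z+u)}\right). \tag{1}$$

**Lemma 3.1** *There is a constant $\delta>0$ such that every non-empty family $A$ has a subfamily $A'$ with $|A'|\ge\eta|A|/2$ and $\gamma(A')=O(e^{-\delta\lambda(A)})$.*

**Proof:** Let $Z$ count the poor edges of a solution. Its mean is $\lambda=\lambda(A)$ over all solutions and at most $(1-\eta)\lambda$ over $A$. Let $A'$ consist of the members with $Z\le(1-\eta/2)\lambda$. Markov's inequality gives its size.

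A random ordering can be turned into a random ordering with $q$ prescribed positions by $q$ transpositions, each changing $Z$ by at most 4. Hence $\gamma(A')\le P(Z\le(1-\eta/2)\lambda+4q)$. Now (1) applies with $a=r$ and $b=4$. It gives $z=\lambda+O(\sqrt\lambda+1)$, and then the required bound. □

Discarding members of a family may create new poor edges. The next lemma keeps this under control.

**Lemma 3.2** *Let $|A|\ge2/\eta^2$, and suppose $\lambda(A')\le\Lambda$ for all $A'\subseteq A$ with $|A'|\ge|A|/2$. To each edge set $B$ let there correspond a family $D(B)\subseteq A$, increasing with $B$, such that $|D(B)|\le\eta^2|A|/2$ whenever $p|B|\le\Lambda$. Then there are $A_1\subseteq A$ and $B$ such that*

*(i) $|A_1|\ge(1-\eta^2)|A|$, $p|B|\le\Lambda$, and $A_1\cap D(B)=\emptyset$;*

*(ii) $f_{A_1}(e)\ge(1-2\eta)p$ for all $e\notin B$;*

*(iii) each star that is not irregular for $A$ has at most $2\eta/p$ edges in $B$.*

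**Proof:** Begin with $A_1=A$. At each stage let $B$ be the set of edges lying in fewer than $(1-2\eta)p|A|$ members of $A_1$, and delete one member of $A_1\cap D(B)$ if there is one. The set $B$ only grows. While at most $\eta^2|A|$ members have been deleted, all edges of $B$ are poor for $A_1$, so $p|B|\le\Lambda$. Every deleted member lies in the current $D(B)$. The process therefore stops before $\lfloor\eta^2|A|\rfloor$ deletions, giving (i) and (ii).

An edge of $B$ that was not poor for $A$ lies in more than $\eta p|A|$ deleted members. A star has at most $\eta/p$ such edges, giving (iii). □

## 4. Worst Case Analysis for Matchings

**Theorem 4.1** *Fix $k\ge r\ge2$ and let $t=\lfloor(k-r)/(r-1)^2\rfloor$. Then $\rho_{r,k}(n)=\Theta(n^{-t})$.*

The upper bound is trivial if $t=0$. Otherwise $k\ge k_0=r+(r-1)^2$, and we need two lemmas.

Let $M$ be $k$-optimal, and call its edges *blocks*. Suppose they are divided into a set $K$ of $O(\log n)$ *special* blocks and a set $U$ of *ordinary* blocks. We use the same words for their vertices. A *cell* is a set of $r$ ordinary blocks, and a *transversal* of the cell is an edge with one vertex in each.

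Put $\eta=\varepsilon^r$. Suppose that certain sets of at most $r$ ordinary blocks are called *clean*, subject to the following condition.

> (2) Single blocks are clean, and so are subsets of clean sets. If $J$ is clean and $|J|<r$, then $J\cup\{a\}$ is clean for all but $2^r\varepsilon n$ blocks $a\in U$.

Let $\Gamma$ be the set of transversals of clean cells, and put
$$\|w\|=\sum_{a\in U}|w(a)|+p\sum_{e\in\Gamma}|w(e)|.$$

We complete partial exchanges as follows. A *batch* is a list $v_1,\dots,v_r$ of uncovered ordinary vertices. To *fill* it, choose $r-1$ blocks of $U$ independently at random, order the vertices of each at random, and form an edge from each $v_i$ and the $i$-th vertices of these blocks. The filling *succeeds* if the blocks are distinct, are not otherwise used in the exchange, and the new edges lie in $\Gamma$. By (2), in an exchange of bounded size all fillings succeed with probability at least $1-C\varepsilon$.

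**Lemma 4.1** *Suppose that the edges of $\Gamma$ at each ordinary vertex have total weight zero. If $\varepsilon$ is small enough, then $-w(U)\ge\|w\|/C$.*

**Proof:** Choose $r$ blocks of $U$ independently, and order each at random. Their first vertices form an edge $e$. For $2\le i\le r$ their $i$-th vertices form a batch, which we fill. In all, $k_0$ independent blocks are chosen. Let $w_\Gamma$ equal $w$ on $\Gamma$ and zero on all other $r$-tuples. Let $Z$ be the sum of $w_\Gamma$ over the new edges, minus the sum of $w$ over the chosen blocks.

If the blocks are distinct and all new edges lie in $\Gamma$, then $Z\ge0$ by $k$-optimality. By (2) this event fails with probability at most $C\varepsilon$, even given any one block, or given that any one new edge is a particular member of $\Gamma$. Estimating each term of $Z$ separately, its negative part satisfies
$$E(Z^-)\le C\varepsilon\|w\|/n.$$

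Each new edge consists of $r$ independent random ordinary vertices. Given one of them, the mean of $w_\Gamma$ on that edge is zero. Put $\bar w=w(U)/|U|$, and let $a_1,\dots,a_r$ be the blocks of $e$. Then
$$E(Z)=-k_0\bar w,\qquad E(Z\mid a_1)=-w(a_1)-(k_0-1)\bar w,$$
$$E(Z\mid e)=w_\Gamma(e)-\sum_i w(a_i)-(k_0-r)\bar w.$$
These equations show in turn that $|\bar w|$, $E|w(a_1)|$ and $E|w_\Gamma(e)|$ are at most $C\,E|Z|$. Hence
$$\|w\|/(Cn)\le E|Z|=E(Z)+2E(Z^-)\le-k_0\bar w+C\varepsilon\|w\|/n,$$
and the lemma follows. □

Now let $N$ be any perfect matching. Join two special blocks if an edge of $N$ meets both. A *cluster* is a component of this graph, together with the edges of $N$ that meet it. List the ordinary vertices of these edges in increasing order. Their number is a multiple of $r$, so we may cut the list into groups of $r$. A vertex is a *repeat* if an earlier vertex of the list lies in its block.

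Suppose that some of the clean cells are called *usable*. A group is *faulty* if it contains a repeat, or if its blocks do not form a usable cell.

**Lemma 4.2** *The edges of a cluster with $s$ special blocks and $\nu$ faulty groups can be completed to an exchange of at most $r+(r-1)^2(s+\nu)$ blocks, by adding transversals of the cells of the other groups and filling batches.*

**Proof:** The cluster is connected and has $rs$ special vertices, so it has at most $(r-1)s+1$ edges. Its list therefore has length $b\le r(r-2)s+r$, and $s+b\le r+(r-1)^2s$.

Remove all blocks met by these edges. If there are $h$ repeats, then $(r-1)b-rh$ vertices are uncovered. The cell of a group that is not faulty contains $r-1$ disjoint uncovered transversals, less at most one for each repeat lying in its blocks. These cells are disjoint, so together they supply at least $(r-1)(b/r-\nu)-h$ transversals. At most $r(r-1)\nu$ vertices remain. They form at most $(r-1)\nu$ batches, each requiring $r-1$ further blocks. □

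**Proof of theorem.** *Upper bound.* Suppose the family $A_0$ of matchings lighter than $M$ has $\mu(A_0)=\rho\ge\kappa n^{-t}$, where $\kappa$ is a constant to be chosen large.

Take $q=2rt$, and choose a non-empty $A\subseteq A_0$ maximizing $\mu(A)/\sqrt{\gamma(A)}$. Write $\gamma=\gamma(A)$ and $m=1+\ln(1/\gamma)$. Then
$$\gamma\ge\mu(A)\ge\rho\sqrt\gamma, \tag{3}$$
so $m=O(\log n)$. By maximality, any subfamily $A'$ with $|A'|\ge\eta|A|/4$ has $\gamma(A')\ge(\eta/4)^2\gamma$. Lemma 3.1 therefore allows us to take $\Lambda=O(m)$ in Lemma 3.2. Let $K$ consist of the blocks containing a vertex whose star is irregular for $A$. Then $|K|=O(m)$.

Given an edge set $B$ with $p|B|\le\Lambda$, call a cell *bad* if it has a transversal in $B$. Call a set of $j$ ordinary blocks, $1\le j\le r$, *spoilt* if a fraction at least $\varepsilon^{r-j}$ of the cells containing it are bad. A set is clean if it has no spoilt subset. At most $(2/\varepsilon)^r|B|$ cells are not clean.

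Call a cell *busy* if, for more than $\varepsilon p|A|$ members of $A$, each of its blocks meets an edge of some cluster. Each member accounts for $O(m^r)$ cells, so $O(m^r/p)$ cells are busy. A cell is usable if it is clean and not busy. Thus $O(m^rn^{r-1})$ cells are unusable.

Let $D(B)$ consist of the members of $A$ having a cluster with $(s-1)+\nu\ge t$. This family increases with $B$. To estimate it, we associate a forest $F$ with each such member. Choose $t'$ faulty groups of the cluster, and $t-t'$ edges of a spanning tree on its special blocks, for a suitable $t'$. Then proceed as follows.

1. For each chosen tree edge, join two special vertices of its two blocks that lie in a common edge of $N$.
2. For each chosen group without a repeat, include its $r$ vertices.
3. For each other chosen group, include one repeat. Include also the first listed vertex of that block, if it is not already present.
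4. Join each included ordinary vertex to a special vertex in its edge of $N$.

Each chosen group saves a factor $n$ in the number of choices for the ordinary vertices. Hence there are $O(m^Cn^{h-t'})$ possible forests with $h$ ordinary vertices. Each has $h+t-t'$ edges and at most $q$ vertices. The event that every edge of $F$ lies within an edge of a random matching has probability $O(n^{-(h+t-t')})$. It depends only on the positions of the vertices of $F$, so given this event $A$ has probability at most $\gamma$. Since $m^C\sqrt\gamma$ is bounded, (3) gives
$$\mu(D(B))=O(\gamma m^Cn^{-t})=O(\sqrt\gamma\,n^{-t})=O(\mu(A)/\kappa).$$
For large $\kappa$, Lemma 3.2 now supplies $A_1$ and $B$.

By (iii), a fraction at most $C\eta<\varepsilon^{r-1}$ of the cells containing any ordinary block are bad. So single blocks are clean. By Markov's inequality, a non-empty unspoilt set has at most $\varepsilon n$ spoilt extensions by one block. This proves (2).

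Adding a constant to all edges at a vertex changes no comparison between matchings. By orthogonal projection in $\mathbb R^\Gamma$, we can choose such constants so that the hypothesis of Lemma 4.1 holds. Then $w(\Gamma)=0$.

Write $f_{A_1}=(1-2\eta)p\mathbf 1_\Gamma+f^*$. By (ii), $f^*\ge0$. By (2), the sum of $f^*$ over the star of any ordinary vertex is at most $C\varepsilon$. Define the *value* of a cluster to be the weight of its edges minus the weight of its special blocks. Averaging over $N\in A_1$,
$$E\,w(N)-w(M)=-w(U)+\sum_e f^*(e)w(e)+E(\text{total value of the clusters}), \tag{4}$$
where the sum is over edges with no special vertex.

Each cluster has $s+\nu\le t$, so Lemma 4.2 completes it to an exchange of at most $k$ blocks. Each edge in the sum can be completed to an exchange of at most $k_0$ blocks by filling at most $r-1$ batches. In every exchange we condition on the success of the fillings.

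None of these exchanges lowers the weight. Add the resulting inequalities, with the coefficients in (4). The last two terms of (4) are then bounded below by $-\sum_e L(e)|w(e)|$, where $e$ ranges over $U\cup\Gamma$. Here the *load* $L(e)$ is the total coefficient with which $e$ is removed, or is added in a completion.

A block of $U$ receives load at most $C\varepsilon$ from the edges meeting it, and at most $(C\varepsilon n+|K|)C/n$ from fillings. An ordinary vertex lies in a batch with total coefficient at most $C\varepsilon$, so an edge of $\Gamma$ receives load at most $C\varepsilon p$ from fillings. It receives at most $C\varepsilon p$ as a transversal in Lemma 4.2, since its cell is not busy and serves at most $r$ clusters of any one matching.

By Lemma 4.1, the right side of (4) is at least $\|w\|/C-C\varepsilon\|w\|$, which is non-negative for small $\varepsilon$. This contradicts $A_1\subseteq A_0$.

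*Lower bound.* Take $s=t+1$ blocks $a_1,\dots,a_s$. Partition their vertices into *cores*: one pair linking $a_i$ to $a_{i+1}$ for each $i<s$, and singletons. Give a core of size $j$ a further $r-j$ slots. There are $b=r(r-2)s+r$ slots. Divide the remaining blocks into $b$ nearly equal parts, one for each slot.

Give weight 0 to $a_2,\dots,a_s$, to all edges avoiding $a_1,\dots,a_s$, and to all edges consisting of a core and one vertex from the part of each of its slots. Give every other edge weight 1. Then $w(M)=1$.

A matching of weight 0 avoids $a_1$. It therefore uses the core linking $a_1$ to $a_2$, and so avoids $a_2$. Continuing, it uses every core. It thus omits at least $s+b=r+(r-1)^2(t+1)>k$ blocks, so $M$ is $k$-optimal. A random matching keeps the $t$ pairs together with probability $\Theta(n^{-t})$, and then fills all slots correctly with probability bounded away from zero. □

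## 5. Worst Case Analysis for Tours

**Theorem 5.1** *For each fixed $k$ there is a constant $c_k>0$ such that, for all large $n$,*
$$c_k\,n^{-\lfloor k/5\rfloor}\le\tau_k(n)\le n^{3-k/5}.$$

The new difficulty is that an exchange must not create subtours. We need three lemmas for the upper bound, in which we may assume $k\ge16$.

Let $H$ be a $k$-optimal tour, with vertices numbered cyclically. Call its arc $(x,x+1)$ *site* $x$, and measure distances between sites around $H$. Write $[x,y]$ for the arc $(x,y+1)$, and put
$$c(x,y)=w(x,y+1)-w(x,x+1).$$
An exchange adds one arc $[x,\cdot]$ and one arc $[\cdot,x]$ for each site $x$ that it removes. The change in weight is the sum of $c$ over the added arcs. This remains true if we add $\phi(x)-\phi(y)$ to $c(x,y)$, for any function $\phi$.

Suppose the sites are divided into a set $K$ of $O(\log n)$ special sites and a set $U$ of ordinary sites. Let $\Gamma$ be a graph on $U$ of minimum degree at least $(1-5\eta)n$, in which adjacent sites are at distance at least $\sqrt n$. Sums over $\Gamma$ are over ordered pairs. The averaging over triangles in the next proof follows the idea of coboundary expansion of Linial and Meshulam [8].

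**Lemma 5.1** *If $\eta$ is small enough, $\phi$ can be chosen so that $\sum_\Gamma c\ge C^{-1}\sum_\Gamma|c|$.*

**Proof:** Put $s(x,y)=c(x,y)+c(y,x)$ and $\sigma=\sum_\Gamma s^+$. A *swap* replaces sites $x,y$ by $[x,y]$ and $[y,x]$, at cost $s(x,y)$. Two swaps along crossing chords of $H$ give a tour, so their total cost is non-negative. The chords with $s<0$ therefore do not cross, and number at most $2n$. Each chord of $\Gamma$ is crossed by at least $n^{3/2}/4$ others, so it has $s\ge-4\sigma n^{-3/2}$. Hence
$$\sum_\Gamma s^-=o(1)\,\sigma,\qquad\sum_\Gamma c=(\tfrac12-o(1))\,\sigma. \tag{5}$$

Let $x,y,z$ be a triangle of $\Gamma$. Replacing these sites by $[x,y],[y,z],[z,x]$ gives either a tour or three cycles. In the second case, join each of the two shorter cycles to the longest by a swap. Use the first ordinary site of its segment of $H$, and a random neighbour of that site in one half of the longest cycle, taking different halves for the two swaps. There are at least $n/7$ choices of neighbour, and seven sites are removed in all.

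Write $x'$ for the first ordinary site after $x$, and $\sigma_x$ for the sum of $s^+(x',y)$ over the neighbours $y$ of $x'$. Then $\sum_x\sigma_x=\sigma$, and in both cases
$$c(x,y)+c(y,z)+c(z,x)\ge-7(\sigma_x+\sigma_y+\sigma_z)/n.$$
The function $\alpha=c-s/2$ is antisymmetric. Applying the last inequality in both directions and summing over triangles,
$$\sum|\alpha(x,y)+\alpha(y,z)+\alpha(z,x)|\le Cn\sigma.$$

Choose $\phi$ to minimize $\sum_\Gamma\alpha^2$. Then $\alpha(x,\cdot)$ sums to zero over the neighbours of $x$. For adjacent $x,y$, sum $\alpha(x,y)+\alpha(y,z)+\alpha(z,x)$ over their common neighbours $z$. The sum of $\alpha(y,z)$ equals minus its sum over the neighbours of $y$ that are not adjacent to $x$. Each pair $(y,z)$ arises in this way for at most $5\eta n$ sites $x$. The same holds for $\alpha(z,x)$. Thus
$$(1-10\eta)n\sum_\Gamma|\alpha|\le Cn\sigma+10\eta n\sum_\Gamma|\alpha|.$$
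Together with (5), this proves the lemma. □

Next let $S$ be a set of at most $k$ arcs forming vertex-disjoint paths. Suppose that both sites at every vertex of $S$ are special. Regard each arc $[x,y]\in S$ as joining site $x$ to site $y$. This divides $K$ into directed paths and cycles, which we call *pieces*. (An isolated site is a path, and an arc of $S\cap H$ is a loop.) A path piece has two *ports*: its first site lacks an entering arc and its last site lacks a leaving arc.

Put $\ell=n^{3/5}$. Take the special sites, together with the parts of $H$ between consecutive special sites at distance less than $\ell$. They form disjoint paths, which we call *zones*.

A *class* $X$ is a union of pieces, and $S_X$ is the set of its arcs in $S$. Form $H_X$ from $H$ by removing the sites of $X$ and adding $S_X$. Call $X$ *sound* if every cycle of $H_X$ contains an arc of $H$ outside the zones.

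**Lemma 5.2** *The pieces can be partitioned into sound classes so that a class with $m$ pieces and $j$ arcs of $S$, meeting $I$ zones, satisfies $m+I\le j+2$.*

**Proof:** We begin with one class for each piece and merge classes, marking one arc of $S$ at each merger. An arc $(a,b)\in S_X$ will be marked only if site $b$ lies in $X$.

Cut the paths formed by $S_X$ on the vertices after each unmarked arc, and call the resulting paths *strands*. A strand is *live* if its last arc is unmarked. There are $j-m+1$ live strands. Regard each as an edge between the zones containing its two ends. We maintain the property that these edges connect the zones meeting $X$. This holds for a single piece, and it implies $I-1\le j-m+1$.

Suppose $X$ is not sound, and let $Q$ be a cycle showing this. Neither $S$ nor the zones contain a cycle. So $Q$ has an arc $(a,b)\in S_X$ followed by the arc $(b,b+1)$, where site $b$ is not in $X$. Then $(a,b)$ is unmarked, and site $b$ belongs to another class $Y$. Merge $X$ and $Y$, and mark $(a,b)$.

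Before the merger, each maximal run of arcs of $S_X$ on $Q$ was a union of live strands. Between runs $Q$ stays in one zone. These strands therefore form a closed trail on the zones. Hence the zones of $X$ remain connected without the strand $R$ that ends in $(a,b)$.

If no arc of $S$ leaves $b$, the only effect of the marking is that $R$ ceases to be live. Otherwise that arc begins a strand of $Y$, to which $R$ is now prefixed. This moves the start of that strand from one zone of $X$ to another. Since $X$ and $Y$ share the zone of $b$, the property is maintained in both cases. We repeat until all classes are sound. □

To each port we shall assign an ordinary site $z$, its *anchor*. For a port at site $x$, the missing arc is supplied by the *attachment* $[z,x]$ or $[x,z]$, as appropriate. Given an ordering of the anchors, call an anchor *close* if it is at distance less than $\ell$ from $K$ or from an earlier anchor. Some anchors will also be designated *wild*, and the others *tame*.

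**Lemma 5.3** *Let $X$ be a class from Lemma 5.2, with $j$ arcs of $S$. Suppose its anchors are at distance at least 2 from each other and from $K$, that $u$ are close, and that $u'$ are wild. Then $S_X$ and the attachments can be completed to an exchange removing at most $5j+8+2u+u'$ sites.*

*The completion uses independent random sites, each uniform on a set of at least $\ell/2$ ordinary sites. Each of its arcs joins a random site to another random site, to an anchor, or to a site next to an anchor. Unless this second end is random or is a tame anchor, the first end ranges over at least $n/C$ sites.*

**Proof:** Let $X$ have $d$ path pieces. Removing the sites of $X$ and the anchors cuts $H$ into $j+3d$ *segments*. Adding $S_X$ and the attachments gives $d$ paths and some cycles. Call a cycle *heavy* if it contains a segment with at least $\ell$ vertices, and *light* otherwise. Let there be $g_1$ heavy and $g_0$ light cycles.

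Call a segment *internal* if it lies in a zone and both sites bounding it are in $X$. Before the anchors are removed, exactly $I$ segments are not internal. Each anchor raises this number by one, or by two if it falls in an internal segment, in which case it is close. Every path contains a segment that is not internal, and by soundness so does every cycle. Thus $d+g_0+g_1\le I+2d+u$.

In a light cycle, such a segment must be bounded by an anchor. Some anchor bounding it is then close, and its attachment lies on that cycle. Therefore
$$g_0\le u,\qquad g_0+g_1\le d+I+u. \tag{6}$$

Divide the longest segment into a sufficiently large constant number of equal stretches. If it lies on a cycle, call that cycle the *base*. Otherwise remove a random ordinary site $y$ from its first stretch, and form the base by joining the last vertex of its path to $y+1$. Any path can now be inserted into the base by removing one random ordinary site from an unused stretch.

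Open each light cycle at a site next to one of its anchors, and insert it. Open each heavy cycle other than the base at a random ordinary site of its longest segment, and join the opened cycles into one chain. Before each of them in the chain place a path whose ends are tame anchors, for as long as such paths remain. Insert the chain. At most $\max(d-g_1,u')+1$ paths are left, and we insert them singly.

The result is a tour for all choices of the random sites, and the added arcs have the stated form. By (6), the number of sites removed is at most
$$j+3d+3+2g_0+\max(d,g_1+u')\le j+4d+I+3+2u+u'.$$
Since $I\ge1$, Lemma 5.2 gives $4d+I\le4j+5$, and the bound follows. □

**Proof of theorem.** *Upper bound.* Suppose the family $A_0$ of tours lighter than $H$ has $\mu(A_0)>n^{3-k/5}$. We pass to a spread subfamily, a device familiar from the sunflower problem [1]. Put $L=\ln^3n$, and let $A_S$ consist of the members containing the arc set $S$. Choose $S$ to maximize $\mu(A_S)L^{|S|}$, and put $A=A_S$.

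Since $\mu(A_S)\le(C/n)^{|S|}$, we have $|S|\le k$ and $\mu(A)\ge n^{3-k/5}L^{-k}$. By maximality,
$$f_A(e)\le1/L\quad\text{for all }e\notin S. \tag{7}$$
By Lemma 3.1 we may take $\Lambda=O(\log n)$. Let $K$ consist of the sites at vertices of $S$, and the sites $x$ for which either of the stars $[x,\cdot]$ and $[\cdot,x]$ is irregular. Then $|K|=O(\log n)$. Each $T\in A$ gives each port an anchor, namely the other site of the arc of $T$ at that port.

Call an arc $[x,y]\notin S$ *forbidden* if both $x$ and $y$ are within distance 1 of $K$. By (7), only a fraction $o(1)$ of $A$ use a forbidden arc.

Given $B$ with $p|B|\le\Lambda$, call a site *exceptional* if its two stars contain more than $\ell/\ln n$ arcs of $B$, or if the mean number of ports anchored at it, over $A$, exceeds $\ell/(n\ln n)$. There are $O(n^{2/5}\log^2n)$ exceptional sites.

Fix an order of the ports. An anchor is wild if it is exceptional or within distance 1 of an earlier anchor. The *score* of $T$ counts 3 for each wild anchor and 2 for each other close anchor. Let $D(B)$ consist of the members of $A$ that use a forbidden arc or satisfy
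$$5|S|+\text{score}\ge k-10. \tag{8}$$
This family increases with $B$.

A random tour contains $S$ with probability $O(n^{-|S|})$. Given that it does, reveal its anchors in order, stopping at a forbidden arc. Each takes any given value with conditional probability at most $2/n$. It is therefore wild with probability at most $n^{-3/5+o(1)}$, and close with probability at most $n^{-2/5+o(1)}$. If (8) holds, some set of at most $k$ ports already contributes enough to the score, and there are $n^{o(1)}$ such sets. So the tours that contain $S$, avoid forbidden arcs and satisfy (8) have total probability at most $n^{2-k/5+o(1)}=o(\mu(A))$.

Lemma 3.2 now supplies $A_1$ and $B$. Let $\Gamma$ join ordinary sites $x,y$ at distance at least $\sqrt n$ when neither $[x,y]$ nor $[y,x]$ is in $B$. By (iii) it has the required minimum degree. Choose $\phi$ by Lemma 5.1, and write $f_{A_1}=(1-2\eta)p\mathbf 1_\Gamma+f^*$. Then $f^*\ge0$, and its sum over either star of an ordinary site is at most $C\eta$. Averaging over $T\in A_1$,
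$$E\,w(T)-w(H)=(1-2\eta)p\sum_\Gamma c+\sum_{x,y\in U}f^*[x,y]\,c(x,y)+E\,c(S\cup\text{attachments}). \tag{9}$$

The last term depends only on the distribution of the anchor of each separate port. We use this freedom to move the anchors apart. Divide $A_1$ into nearly equal parts, one for each port, and in each part designate the anchor of that port wild as well.

Now take the ports in turn. For a given port, let $A'$ be the set of members in which it is wild, so that $|A'|\ge|A|/(5|K|)$. We permute its anchors among these members so that each receives one at distance at least 2 from all its other current anchors. By (7), each member excludes at most $6|K||A|/L<|A'|/2$ of the anchors, counted with multiplicity, and each anchor is excluded by at most that many members. Hall's theorem gives the permutation.

After this, all anchors of a member are at distance at least 2 from each other and from $K$. Reorder them so that the wild anchors come last. A tame anchor that is now close was close before. Hence $2u+u'$ is at most the original score plus 3. Since (8) fails, Lemma 5.3 completes each class to an exchange of at most $k$ sites.

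Consider next an arc $[x,y]$ with $x,y\in U$ and $f^*[x,y]>0$. If $x=y$ its cost is zero. Otherwise, removing sites $x,y$ and adding the arc leaves a path and a cycle. The arc is neither a loop nor forbidden, so one of the sites $y+1$ and $x-1$ is ordinary and lies on the cycle. Form a base from the longer segment as in Lemma 5.3 and insert what remains, opening the cycle at that site if necessary. This removes at most six sites, and each random site ranges over at least $n/C$ values.

In each of these exchanges we condition on all completing arcs lying in $\Gamma$. This event has probability at least $1/2$, for the following reasons.

- An arc with an end ranging over $n/C$ sites fails with probability at most $C\eta$.
- An arc from a tame anchor to a random site, or in the reverse direction, fails with probability $o(1)$, since the anchor is not exceptional.
- An arc between two random sites fails with probability $O(|B|/\ell^2+\sqrt n/\ell)=o(1)$.

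Add the inequalities given by $k$-optimality, with the coefficients in (9), and consider the load on an arc of $\Gamma$. The exchanges for single arcs contribute at most $C\eta/n$. In the exchanges for classes, arcs between random sites contribute $O(|K|/\ell^2)$, and arcs at tame anchors contribute $O(1/(n\ln n))$. By (7), the remaining arcs contribute $O(|K|/(Ln))$. Each of these three quantities is $o(1/n)$.

The last two terms of (9) therefore total at least $-(C\eta/n)\sum_\Gamma|c|$. Since $p=1/(n-1)$, Lemma 5.1 shows that (9) is non-negative for small $\eta$. This contradicts $A_1\subseteq A_0$.

*Lower bound.* Let $j=\lfloor k/5\rfloor$, and let $v_0,\dots,v_{2j+1}$ be consecutive vertices of $H$. Call the other vertices ordinary. Among them take separated intervals of length $\Theta(n)$, occurring after $v_{2j+1}$ in the order
$$Q_0,\ P_1,\ Q_1,\ \dots,\ P_j,\ Q_j,\ P_0.$$
Give weight 0 to the following arcs, and weight 1 to all others:

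- the arcs of $H$ other than $(v_0,v_1)$;
- arcs between ordinary vertices, from ordinary vertices to $v_0$, and from $v_{2j+1}$ to ordinary vertices;
- arcs from $v_0$ to $P_0$ and from $Q_0$ to $v_{2j+1}$;
- for $1\le i\le j$, the arc $(v_{2i},v_{2i-1})$, and arcs from $v_{2i-1}$ to $P_i$ and from $Q_i$ to $v_{2i}$.

Then $w(H)=1$. A tour of weight 0 enters $v_1$ from $v_2$, hence $v_3$ from $v_4$, and so on. It thus omits all $2j+1$ arcs of $H$ between $v_0$ and $v_{2j+1}$. It must then use one of the listed arcs into each $P_i$ and out of each $Q_i$, and so omits $2j+2$ more arcs of $H$.

To avoid subtours it omits another $j+2$. One lies between the vertices so used in $P_i$ and $Q_i$, for each $i\ge1$. One lies between $v_{2j+1}$ and the vertex used in $Q_0$, and one between the vertex used in $P_0$ and $v_0$. The total is $5j+5>k$, so $H$ is $k$-optimal.

A random tour contains the $j$ reversed arcs with probability $\Theta(n^{-j})$, and then has weight 0 with probability bounded away from zero. □

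## 6. Conclusions and Extensions

For arbitrary weights, the benefit of a larger neighbourhood can be measured by rank. In a complete graph, a 2-optimal matching may be beaten by a constant fraction of all matchings, and each further edge allowed in an exchange gains a factor of order $n$. For edges of size $r$ the same gain costs $(r-1)^2$ further edges. For directed tours it costs five arcs, in the long run.

By Theorem 2.1 these ranks are attained deterministically in polynomial time. For example, in the NP-hard problem of partitioning into weighted triples, Steepest Descent with $k=7$ reaches rank $O(1/n)$, while with $k=6$ it can stop at a solution of constant rank.

Our proofs treat $k$ as fixed, and we have not estimated the constants. We have also not found the exact exponent of $\tau_k(n)$, which Theorem 5.1 locates only to within 3. For undirected tours we have proved only the upper bound. Reversing segments gives additional exchanges there, and it would be interesting to know the correct rate.

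## References

[1] Alweiss, R., Lovett, S., Wu, K. and Zhang, J., "Improved Bounds for the Sunflower Lemma," *Ann. of Math.*, 194, 795-815, 2021.

[2] Avis, D., "Two Greedy Heuristics for the Weighted Matching Problem," *Proc. 9th S-E Conf. Combinatorics, Graph Theory, and Computing*, 65-76, 1978.

[3] Glover, F. and Punnen, A., "The Travelling Salesman Problem: New Solvable Cases and Linkages with the Development of Approximation Algorithms," *J. Oper. Res. Soc.*, 48, 502-510, 1997.

[4] Gutin, G. and Yeo, A., "TSP Tour Domination and Hamilton Cycle Decompositions of Regular Digraphs," *Oper. Res. Lett.*, 28, 107-111, 2001.

[5] Kühn, D. and Osthus, D., "Hamilton Decompositions of Regular Expanders: A Proof of Kelly's Conjecture for Large Tournaments," *Adv. Math.*, 237, 62-146, 2013.

[6] Kühn, D., Osthus, D. and Patel, V., "A Domination Algorithm for {0,1}-Instances of the Travelling Salesman Problem," *Random Structures and Algorithms*, 48, 427-453, 2016; arXiv:1401.4931.

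[7] Lin, S., "Computer Solutions of the Traveling Salesman Problem," *Bell Syst. Tech. J.*, 44, 2245-2269, 1965.

[8] Linial, N. and Meshulam, R., "Homological Connectivity of Random 2-Complexes," *Combinatorica*, 26, 475-487, 2006.

[9] McDiarmid, C., "Concentration for Independent Permutations," *Combin. Probab. Comput.*, 11, 163-178, 2002.

[10] Punnen, A., Margot, F. and Kabadi, S., "TSP Heuristics: Domination Analysis and Complexity," *Algorithmica*, 35, 111-127, 2003.
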